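# The Worst-Case Cost of Counting Without Backtracking in Finite-Choice Logic Programming

Claude

*Autonomous unpublished manuscript*

**Abstract.** Finite-choice logic programming has neither cardinality constraints nor aggregates, so counting has to be programmed. We determine what this costs for programs that never backtrack under the deduce-then-choose strategy. The input is a set of $n$ names drawn from an infinite supply. The cost is the worst-case number of facts and prefix firings in a solution.

The usual programs select $k$ names at cost $\Theta(kn)$ and put all names in a list at cost $\Theta(n^2)$. We show that the optimal costs are $\Theta(n+kn^{2/3})$, for $k\le n/2$, and $\Theta(n^{5/3})$. The lower bounds allow function symbols and arbitrary built-in relations. The upper bounds use comparison and a list non-membership test, and selection uses a batch size tuned to $n$. Doing without the list test adds at most a logarithmic factor. The improvement needs closed rules that pre-empt open ones: for datalog with open rules, the usual programs are optimal. For the parity of $n$, the optimal cost remains $\Theta(n^2)$.

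## 1 Introduction

Generative programs often need to count. A map should have exactly $k$ ports, a board should hold exactly $N$ queens, or the rooms of a dungeon should be visited in some order. Answer set programming handles the first two requests with a cardinality constraint:

```
k { sel(X) : elem(X) } k.
```

Finite-choice logic programming, introduced by Martens, Simmons, and Arntzenius [2025] and implemented in Dusa, has no such construct. Their study of the $N$-queens problem has to work around its absence. The natural substitute is an old idiom from datalog with choice [Giannotti et al. 1991], which fills numbered slots one at a time:

```
rest(0,x)      ←  elem(x)                                  (1)
nth(c) is? x   ←  rest(c,x)                                (2)
rest(c+1,x)    ←  nth(c) is y, rest(c,x), x ≠ y            (3)
```

Martens et al. predict running time by counting *prefix firings* [McAllester 2002]. They do so for programs that reach a solution without backtracking whenever deductions are made before choices. Their spanning tree and canonical representative programs have linear cost in every such execution. Rules 1–3 also never backtrack, but they offer every remaining name to every slot, so $k$ slots cost $\Theta(kn)$. Could a better program count at linear cost too?

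### 1.1 Choosing in Batches

Instead of asking slots to choose names, we can let each name choose to join a batch. Deduction runs to completion between any two choices, so it can notice that the batch has reached size $j$ and shut the other names out.

Shutting them out costs about $n$. Noticing the size costs about $j^3$, because deduction has only positive information to work with. The cost per admitted name is therefore $n/j+j^2$, which is smallest near $j=n^{1/3}$.

This looks like the first of many possible optimizations. Our main result is that it is already optimal, whatever built-ins are added to the language.

### 1.2 Tight Bounds

We prove the following bounds for backtrack-free programs, in the worst case over input names and solutions. *Greedy* programs have only datalog rules and open rules. They form roughly the fragment that Martens et al. compare with Soufflé.

| Task | Greedy programs | All programs |
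|---|---|---|
| Select exactly $k\le n/2$ names | $\Theta(kn)$ | $\Theta(n+kn^{2/3})$ |
| Detect at least $k$ names (cost when $k\le n$) | $\Theta(kn)$ | $\Theta(n+kn^{2/3})$ |
| Put all names in a list | $\Theta(n^2)$ | $\Theta(n^{5/3})$ |
| Compute the parity of $n$ | unsolvable | $\Theta(n^2)$ |

The lower bounds hold for arbitrary built-ins and any infinite supply of names. The first three upper bounds in the last column use comparison and list non-membership, and the first two take a batch size tuned to $n$. If names can only be compared, these three upper bounds grow by at most a factor $O(\log n)$.

Section 2 defines the cost measure, and Section 3 gives the programs. Section 4 studies what deduction can do with indistinguishable names, and Section 5 proves the lower bounds.

## 2 Defining the Cost of a Program

We recall the language of Martens et al. [2025] in a form convenient for counting.

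**Definition 2.1 (Programs).** A *fact* $p(\bar t)\text{ is }v$ gives the ground *attribute* $p(\bar t)$ the ground *value* $v$. Terms may contain function symbols. A *database* is a set of facts giving each attribute at most one value. A *program* is a finite set of rules of two forms:

$$p(\bar t)\text{ is? }v\leftarrow F\quad(\textit{open}),\qquad p(\bar t)\text{ is }\{v_1,\dots,v_m\}\leftarrow F\quad(\textit{closed}).$$

The body $F$ is a list of premises containing every variable of the head. A premise is a fact pattern or an atom of a *built-in*, which is any fixed relation on ground terms. We write $b$ for the largest number of values in a head.

A datalog atom $p(\bar t)$ abbreviates a fact with value $\mathsf{unit}$, concluded by closed rules with that single value. A program is *greedy* if each predicate is a datalog predicate or has only open rules. We write $c+1$ for the term $\mathsf s(c)$.

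**Definition 2.2 (Items).** A *prefix firing* of a database $D$ consists of a rule, a number $i\ge0$, and an instantiation of the rule's first $i$ premises that holds in $D$. It is *complete* if it covers the whole body. A complete firing has an attribute and *lists* the at most $b$ facts in its instantiated head. The *items* of $D$ are its facts and its prefix firings.

**Definition 2.3 (Solutions).** A *step* adds a fact listed by a complete firing, provided the result is a database. A database is *saturated* if the attribute of every complete firing has a value, and this value is listed whenever the firing is closed. A *solution* is a saturated database reached from the input in finitely many steps.

### 2.1 Deduce, Then Choose

An *obstacle* to the fact $a\text{ is }v$ is either a fact with attribute $a$, or a complete closed firing with attribute $a$ that does not list $a\text{ is }v$.

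A fact is *permitted* if some complete firing lists it and it has no obstacle. It is *forced* if, in addition, its attribute has a complete closed firing and no other permitted value. There is a *conflict* if some attribute has complete closed firings, but no fact listed by all of them is consistent with the database.

**Definition 2.4 (Runs).** A *run* starts from the input. As long as there is no conflict, it adds a forced fact if there is one, and otherwise *chooses* any permitted fact. It ends at a conflict or when nothing is permitted. A program is *backtrack-free* on an input if every run is finite and meets no conflict.

These are the executions of Dusa's abstract algorithm before any backtracking [Martens et al. 2025, §6.2].

**Lemma 2.5.** *The solutions are exactly the databases at which a run ends without conflict.*

*Proof.* A database with no conflict and no permitted fact is saturated. Conversely, suppose a run has reached a proper subset $D$ of a solution $D^*$. Every complete closed firing of $D$ lists the value that $D^*$ gives its attribute. So $D$ has no conflict, and every forced fact belongs to $D^*$. If nothing is forced, take the first fact missing from $D$ in a step sequence for $D^*$. That fact is permitted. The run can therefore continue inside $D^*$ until it reaches $D^*$. ∎

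### 2.2 Four Counting Tasks

Fix an infinite set $\mathcal N$ of ground terms, called *names*, such as the integers or the strings. An input consists of the facts $\mathit{elem}(x)$ for $x$ in an $n$-element set $X\subseteq\mathcal N$, together with a finite set $A$ of other facts, called *parameters*. The parameters are fixed before $X$ is chosen.

**Definition 2.6 (Cost).** The *cost* at size $n$ of a program with parameters $A$ is the supremum of the number of items, over all $n$-element sets $X$ and all solutions.

Each derived fact is listed by a complete firing for its attribute. The cost is thus within a factor of two of the input size plus the number of prefix firings.

**Definition 2.7 (Tasks).** A program with parameters *solves* one of the following tasks if, for every finite $X$, it is backtrack-free and all its solutions satisfy the stated condition. Here $k\ge1$.

- *Selection:* if $n\ge k$, then $\mathit{sel}(x)$ holds for exactly $k$ members of $X$.
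- *Threshold:* $\mathit{enough}$ holds if and only if $n\ge k$.
- *Ordering:* the facts $\mathit{next}(x,y)$ form one directed path through $X$.
- *Parity:* the attribute $\mathit{parity}$ has the value $n\bmod2$.

The parameters may encode $k$, and they may be tuned to an intended value of $n$.

**Example 2.8.** Without the ban on backtracking, the size of a solution hides the work of finding it. Let each name guess whether it is selected, and let each selected name guess a path down a balanced binary tree with $k$ leaves. Use conflicts to reject any outcome in which a leaf receives no name or two names. Every solution has $O(n+k\log k)$ items, but runs can fail.

## 3 Counting by Example

### 3.1 One Name at a Time

Rules 1–3 are greedy. Linking consecutive slots solves ordering at cost $O(n^2)$. Allowing only the first $k$ slots solves selection and threshold at cost $O(kn)$.

The following additions compute the exact size of $X$:

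```
slot(0)         ←
slot(c+1)       ←  nth(c) is y
more(c) is {tt} ←  rest(c,x)
more(c) is? ff  ←  slot(c)
size is {c}     ←  more(c) is ff
```

For $c<n$, the round of deduction that produces $\mathit{slot}(c)$ also forces $\mathit{more}(c)$ to be $\mathsf{tt}$. Only $\mathit{more}(n)$ can become $\mathsf{ff}$, and it must. Tracking the parity of each slot therefore solves parity at cost $O(n^2)$.

No greedy program solves parity. In a greedy program, deduction never creates an obstacle to a choice. The choices of a run on $X$ can thus be replayed on an input with one more name, where they produce the same answer.

### 3.2 Many Names at a Time

Choose a batch size $j\ge1$. Write $k=j_0+\dots+j_{R-1}$, where $R=\lceil k/j\rceil$ and $1\le j_i\le j$. The parameters are the facts $\mathit{batch}(i,j_i)$ and $\mathit{last}(R-1)$. The built-in $<$ is any linear order on names.

```
pool(0,x)           ←  elem(x)                                    (4)
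in(i,x) is? tt      ←  pool(i,x), batch(i,c)                      (5)
chain(i,1,x)        ←  in(i,x) is tt                              (6)
chain(i,c+1,y)      ←  chain(i,c,x), in(i,y) is tt, x < y         (7)
sorted(i,c,x,[])    ←  chain(i,c,x), batch(i,c)                   (8)
sorted(i,c,x,y::l)  ←  sorted(i,c+1,y,l), chain(i,c,x), x < y     (9)
in(i,w) is {ff}     ←  sorted(i,1,x,l), pool(i,w), w ∉ x::l       (10)
pool(i+1,w)         ←  in(i,w) is ff                              (11)
sel(x)              ←  in(i,x) is tt                              (12)
enough              ←  sorted(i,1,x,l), last(i)                   (13)
```

**Theorem 3.1.** *Rules 4–13 solve selection and threshold at cost $O(n+kn/j+kj^2)$. For $j=\lceil n^{1/3}\rceil$, this is $O(n+kn^{2/3})$.*

*Proof.* Call $x$ *admitted* in round $i$ if $\mathit{in}(i,x)$ is $\mathsf{tt}$. Suppose the pool of round $i$ has just been deduced and no earlier round has a choice left. Each subsequent choice admits one member of this pool. After deduction, $\mathit{chain}(i,c,x)$ holds exactly when $x$ is admitted and has rank at least $c\ge1$ among the admitted names.

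While fewer than $j_i$ names are admitted, rules 8–11 derive nothing for this round. When the number reaches $j_i$, rule 8 applies to the largest admitted name only. By downward induction on $c$, there is then exactly one fact $\mathit{sorted}(i,c,x,l)$ for each $1\le c\le j_i$. Its $x$ has rank $c$, and $l$ lists the larger admitted names.

Rule 10 now forces $\mathsf{ff}$ on exactly the pool members that were not admitted, before another choice can occur. Their attributes have no value yet, so there is no conflict. They form the next pool.

If $n\ge k$, every round fills. Otherwise some round admits its whole pool without filling, and the run ends without $\mathit{enough}$. Lemma 2.5 extends these conclusions to all solutions.

In round $i$, rule 7 has $O(j_i^3)$ prefix firings, and every other rule has $O(n+j_i^2)$. The total is $O((R+1)n+\sum_i j_i^3)$, and $\sum_i j_i^3\le kj^2$. ∎

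The list test in rule 10 can be replaced by binary search, using arithmetic only on counters. Once round $i$ fills, give each pool member $w$ the interval $(0,j_i+1)$ of ranks. Compare $w$ with the name whose rank is the midpoint, and keep the appropriate half if $w$ is strictly smaller or strictly larger. Force $\mathsf{ff}$ when the endpoints become adjacent. Exactly the names that were not admitted get this far, and the search costs $O(n\log(j_i+1))$.

### 3.3 Ordering

**Theorem 3.2.** *With comparison and list non-membership, ordering can be solved without parameters at cost $O(n^{5/3})$.*

*Proof.* Use rules 4–11. Generate the $\mathit{batch}$ facts with a datalog counter that advances whenever a round fills, and that schedules $j$ rounds of size $j$ for $j=1,2,\dots$. The rounds of size at most $j$ together admit $\Theta(j^3)$ names. There are therefore $O(n^{2/3})$ rounds, each of size $O(n^{1/3})$ and cost $O(n)$.

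Every name is admitted in some round, and only the last round can remain unfilled. Run a separate copy of rules 1–3 on the names admitted in each round. This adds $O(j_i^2)$ to the cost of round $i$ and has no effect on rules 4–11. Finally, link consecutive slots within each round, and link the last slot of each filled round to the first slot of the next. ∎

## 4 Indistinguishable Names

A program might hash its names, do arithmetic on them, or pack many of them into one term. We first move to a setting in which none of this reveals more than their relative order.

### 4.1 Built-ins and Supports

Let $\mathfrak A$ be the structure of ground terms, with its constructors, its built-ins, and a predicate for $\mathcal N$. Let $G$ be the group of order automorphisms of $\mathbb Q$. When $G$ acts on a set, a subset $Z\subseteq\mathbb Q$ *supports* an element if every $g$ that fixes $Z$ pointwise also fixes that element. We use two classical results.

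**Fact 4.1** (Ehrenfeucht and Mostowski [1956]; see Chang and Keisler [1990, §3.3]). *There is a structure $\mathfrak B$ satisfying the same first-order sentences as $\mathfrak A$, with distinct names $(c_q)_{q\in\mathbb Q}$, on which $G$ acts by automorphisms so that $gc_q=c_{g(q)}$ and every element has a finite support.*

This structure is the Skolem hull of a sequence of order-indiscernible names.

**Fact 4.2** (Mostowski; see Bojańczyk et al. [2014, §9.1]). *Under an action of $G$, every element with a finite support has a least finite support.*

We write $q$ for $c_q$, and say that an object *mentions* the members of its least support. If $e$ has least support $Z$, then $ge$ has least support $gZ$. Ground terms written in the program or its parameters mention nothing.

Fix a program and parameters that solve one of our tasks with finite cost $M$ at size $n$. Note that $M\ge n$. All definitions of Section 2 make sense over $\mathfrak B$. For a fixed input size and a fixed number of steps, each of the following is a first-order sentence:

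- Some run reaches a conflict in that many steps.
- Some run reaches more than $M$ items in that many steps.
- Some step sequence of that length ends in a saturated database that violates the task.

Indeed, the facts can be listed by finitely many variables and a finite disjunction over predicates. The other conditions quantify only over instantiations of the finitely many rules.

The first and third sentences are false in $\mathfrak A$ at every input size, and the second is false at size $n$. Hence, **over $\mathfrak B$, every solution is correct, and every run on $n$ names ends in a solution with at most $M$ items.** From now on we work over $\mathfrak B$, with $X=\{1,\dots,n\}\subseteq\mathbb Q$.

### 4.2 Deduction as a Closure Operator

**Definition 4.3 (Closure).** For a set $K$ of items, $\operatorname{cl}(K)$ is the least superset of $K$ that contains the empty prefixes and is closed under three kinds of *inference*:

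- *Join:* extend a prefix firing by a fact matching its next premise.
- *Built-in:* extend a prefix firing by a true instance of its next premise, when that premise is a built-in.
- *Force:* from at most $b$ complete closed firings that list exactly one fact in common, conclude that fact.

Closure is monotone and commutes with $G$. Say that a run is *at rest* when nothing is forced.

**Lemma 4.4.** *When a run first comes to rest, its item set is the closure of the input. If a run at rest with item set $J$ chooses $f$, it next comes to rest with item set $\operatorname{cl}(J\cup\{f\})$.*

*Proof.* Every forced fact follows by a force inference: take one closed firing that lists it, and one more firing to exclude each other value listed there. Conversely, a database at rest with no conflict contains the conclusion of every force inference whose premises are among its items. ∎

We need to know how each inference affects the names that an item mentions.

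- **(S1)** The conclusion of a join mentions exactly the names of its two premises together. This is because the conclusion and the pair of premises determine each other.
- **(S2)** If a firing has finitely many extensions by a built-in, each mentions exactly the same names as the firing. An additional name could be moved by $G$ to give infinitely many extensions.
- **(S3)** Every name mentioned by a listed fact is mentioned by the firing that lists it. In particular, each premise of a force inference mentions all names of its conclusion.

In particular, the items of a run mention only members of $X$. Below, $K$ always denotes a set of items that has a finite closure and mentions only members of $X$. Property (S2) then applies to the members of $\operatorname{cl}(K)$ and to their images under $G$.

### 4.3 Uniform Sets

Let $S$ be an interval of $X$. The *$S$-names* of an item are the members of $S$ that it mentions. Every order-preserving injection from a subset of $S$ into $S$ extends to a member of $G$ that fixes $X\setminus S$ pointwise. Moving the $S$-names of an item in this way gives an *$S$-copy* of the item.

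**Definition 4.5 (Uniformity).** A set of items is *uniform on $S$* if each member has at most one $S$-name and the set is closed under taking $S$-copies.

The input is uniform on $X$. Uniformity passes to subintervals, and deduction can destroy it only at quadratic cost.

**Lemma 4.6.** *If $K$ is uniform on $S$ and $|\operatorname{cl}(K)|<\binom{|S|}{2}$, then $\operatorname{cl}(K)$ is uniform on $S$.*

*Proof.* Let $H$ consist of the items that have at most one $S$-name and whose $S$-copies all belong to $\operatorname{cl}(K)$. Then $K\subseteq H$, so it suffices to show that $H$ is closed. Take an inference with premises in $H$.

If its conclusion has no $S$-name, the conclusion is in $H$. If it has exactly one, then by (S1)–(S3) the premises have no other. Moving that name gives another inference with premises in $H$, so again the conclusion is in $H$.

Otherwise the inference is a join involving exactly two $S$-names. Moving them to every increasing pair gives $\binom{|S|}2$ distinct members of $\operatorname{cl}(K)$, a contradiction. ∎

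The next lemma is the reason for the exponent $5/3$. It says that deduction needs cubic work to tell $j$ names from $j/2$ names. Put $j_*=32b^2$ and $\varepsilon=1/(2000b^2)$.

**Lemma 4.7 (Counting by deduction is cubic).** *Let $K$ be uniform on an interval $S$ of size $j\ge j_*$. Let $S'$ consist of the first $\lceil j/2\rceil$ members of $S$, and let $K'$ consist of the members of $K$ that mention nothing in $S\setminus S'$. Then at least one of the following holds:*

1. *At least $\varepsilon j^3$ members of $\operatorname{cl}(K)$ have two or more $S$-names.*
2. *Every member of $\operatorname{cl}(K)$ has an $S$-copy in $\operatorname{cl}(K')$.*

The proof is in Appendix A. In outline, an item with three names that is derived early has cubically many copies in the closure. Without such items, each quadratic family of items with two names lets deduction count only a bounded distance further.

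## 5 Lower Bounds

### 5.1 A Run That Distinguishes Few Names

Put $\lambda=n$ if the program is greedy, and $\lambda=n^{2/3}$ otherwise. We show that an adversary can make the program pay $\Omega(\lambda)$ for each name that it singles out.

**Theorem 5.1.** *There is a constant $\gamma$, depending only on $b$, with the following property. If $M\le n\lambda/(2\gamma)$, then some solution over $\mathfrak B$ has an item set that is uniform on a final interval $U$ of $X$, where $|X\setminus U|\le\gamma M/\lambda$.*

*Proof.* Since $M\ge n$, the hypothesis gives $n\ge2\gamma$. Take $\gamma\ge8+1/\varepsilon$ large enough to ensure
$$j_*\le n^{1/3}\le n/4,\qquad M<\binom{\lceil n/4\rceil}{2},\qquad M<\varepsilon(n/4)^3 .$$
By Lemma 4.6, deduction then preserves uniformity on every interval of size at least $n/4$.

We construct a run in stages. Between stages, the run is at rest, and its item set $J$ is uniform on a final interval $U=\{u_1<\dots<u_N\}$, called the *pool*. Initially $U=X$. A *pattern* is the set of $U$-copies of a member of $J$ that has a pool name. Distinct patterns are disjoint, and each has $|U|$ members. When the pool shrinks, we identify a pattern with its restriction to the new pool, so patterns are never lost.

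While $|U|\ge n/2$ and the run has not ended, take a permitted fact $f$. By (S3), it has at most one pool name. There are three types of stage.

*Type 1: $f$ has no pool name.* Choose $f$ and deduce. The pool is unchanged, and uniformity is preserved.

*Type 2: $f$ has a pool name, but its attribute $a$ does not.* Here $a$ has no complete closed firing. Such a firing would list $f$, so one of its other copies would have attribute $a$ and, by (S3), would fail to list $f$. Consequently every copy of $f$ is permitted.

Choose the copy that mentions $u_1$, remove $u_1$ from the pool, and deduce. The result is uniform on the smaller pool. Charge the stage to the pattern of a firing that listed $f$. All members of this pattern have attribute $a$, which now has a value. No pattern can therefore be charged twice by stages of this type.

*Type 3: the attribute of $f$ has a pool name.* Let $f_t$ be the copy of $f$ that mentions $u_t$. The $f_t$ have distinct attributes, and each is listed by a firing in $J$. None has an obstacle in $J$, since a copy of that obstacle would be an obstacle to $f$.

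Choose $f_1,f_2,\dots$ in order, deducing after each choice, for as long as the next fact is permitted. If all are chosen, the item set becomes $\operatorname{cl}(J\cup\{f_1,\dots,f_N\})$. This is uniform on $U$, and we keep the pool. In a greedy program, this is the only possibility.

Otherwise the stage is *blocked* after some number $j\ge1$ of choices. Put
$$S=\{u_1,\dots,u_j\},\qquad K=J\cup\{f_1,\dots,f_j\}.$$
The current item set $\operatorname{cl}(K)$ contains an obstacle to $f_{j+1}$.

**Claim.** If $j\ge j_*$, the stage has created at least $\varepsilon j^3$ items.

Apply Lemma 4.7 to $K$ and $S$. Its first alternative proves the claim, because no member of $J$ has two $S$-names. Suppose the second holds, and let $h=\lceil j/2\rceil$. Since $f_{j+1}$ has no $S$-name, an $S$-copy of an obstacle to it is still an obstacle to it. So $\operatorname{cl}(K')$ contains an obstacle to $f_{j+1}$.

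Let $g\in G$ fix the members of $X$ up to $u_h$ and send each $u_{j+t}$, for $t\ge1$, to $u_{h+t}$. By the uniformity of $J$,
$$gK'\subseteq J\cup\{f_1,\dots,f_h\},\qquad gf_{j+1}=f_{h+1}.$$
Thus $f_{h+1}$ had an obstacle after the first $h$ choices. But $h<j$, so the run went on to choose $f_{h+1}$. This contradiction proves the claim.

The claim and the bound on $M$ give $j\le n/4$. Remove $S$ from the pool. At least $n/4$ names remain, and $K$ is uniform on them, so $\operatorname{cl}(K)$ is too. The obstacle to $f_{j+1}$ mentions $u_{j+1}$ and was not in $J$. Every blocked stage therefore creates a new pattern.

*Accounting.* The construction stops, because each stage adds a fact. Let $p$ be the final number of patterns. The final pool has at least $n/4$ members, so $p\le4M/n$. Names left the pool in three ways.

- Stages of type 2 removed at most $p$ names.
- There were at most $p$ blocked stages. Those with $j\le n^{1/3}$ removed at most $pn^{1/3}$ names.
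- For the other blocked stages, the claim gives $\sum\varepsilon j^3\le M$. They removed $\sum j\le\sum j^3/n^{2/3}\le M/(\varepsilon n^{2/3})$ names.

The total is at most $(8+1/\varepsilon)M/n^{2/3}$. For a greedy program it is at most $4M/n$. In both cases it is at most $\gamma M/\lambda\le n/2$. The pool never fell below $n/2$, so the construction stopped because the run ended. ∎

### 5.2 Selection and Ordering

**Theorem 5.2.** *With arbitrary built-ins and parameters, solving selection for $k\le n/2$ costs $\Omega(n+kn^{2/3})$, and solving ordering costs $\Omega(n^{5/3})$. For greedy programs the bounds are $\Omega(kn)$ and $\Omega(n^2)$. The constants depend only on $b$.*

*Proof.* Recall that $M\ge n$. If $M>n\lambda/(2\gamma)$, all the bounds hold. Otherwise take the solution from Theorem 5.1.

For selection, either all of $U$ is selected or none of it is. Hence $|U|\le\max(k,n-k)=n-k$, which gives $k\le\gamma M/\lambda$.

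For ordering, a member of $U$ has a neighbor on the path, and uniformity places this neighbor outside $U$. Copying the corresponding $\mathit{next}$ fact gives all members of $U$ the same successor, or all of them the same predecessor. Since $|U|\ge2$, this is impossible. ∎

### 5.3 Thresholds and Parity

The answers to the remaining tasks mention no names, so uniformity alone is no contradiction. We will instead extract a solution for a smaller input. Call a run at rest *quiet* if every permitted fact has a pool name in its attribute. A run that has ended is quiet.

**Lemma 5.3 (Discarding the pool).** *Suppose a run is at rest with item set $J_0$, uniform on a final interval $U_0$ with least member $u$. Let $U=U_0\setminus\{u\}$ have at least two members. Suppose that, then or later, the run is quiet for the pool $U$ with item set $J$, and every member of $J$ with a $U$-name belongs to $J_0$. Then the facts of $J$ with no $U$-name form a solution for the names $X\setminus U$.*

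*Proof.* Call this set of facts $D$. Note that $J$ is uniform on $U$. For $e\in J$ with a $U$-name, let $\pi(e)$ be its $U_0$-copy that mentions $u$. For other $e\in J$, let $\pi(e)=e$. In both cases $\pi(e)$ belongs to $J$ and has no $U$-name.

If a complete firing $e$ justified a step of the run, then $\pi(e)$ justifies the image of that step from the images of its premises. The image of the input is the input for $X\setminus U$. Applying $\pi$ to the run, and omitting repetitions, thus gives a step sequence from that input to $D$.

Now take a complete firing of $D$. By (S1) and (S2), it has no $U$-name, and neither does its attribute $a$. The run is quiet and has no conflict, so $J$ gives $a$ a value, and this value is listed if the firing is closed. The value has no $U$-name, since otherwise uniformity would give $a$ two values. The corresponding fact is therefore in $D$, and $D$ is saturated. ∎

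**Theorem 5.4.** *With arbitrary built-ins and parameters, solving threshold costs $\Omega(n+kn^{2/3})$ at every size $n\ge k$. For greedy programs it costs $\Omega(kn)$.*

*Proof.* As before, we may assume that Theorem 5.1 applies. Its solution contains $\mathit{enough}$. Apply Lemma 5.3 with both $J_0$ and $J$ equal to the item set of that solution. We obtain a solution that contains $\mathit{enough}$ and has at most $\gamma M/\lambda+1$ input names. Hence $M\ge(k-1)\lambda/\gamma$. Combine this with $M\ge n$. ∎

A threshold program can wait for more names to be admitted. A parity program must find out whether any remain, and the adversary can make it ask again after each name.

**Theorem 5.5.** *With arbitrary built-ins and parameters, solving parity costs $\Omega(n^2)$.*

*Proof.* We may assume $M<\binom{\lceil n/4\rceil}2$, so that Lemma 4.6 applies as before. Perform stages of types 1 and 2 whenever possible. When neither is possible, the run is quiet, and we perform a *release*. This means removing $u_1$ from the pool and, if the run has not ended, choosing the copy $f_1$ of a permitted fact and deducing. Uniformity is preserved on the smaller pool. Stop once $\lfloor n/2\rfloor$ names have been removed, and let $p\le2M/n$ be the final number of patterns.

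A *period* lasts from a release until the run is next quiet. Call it *idle* if it creates no pattern and contains no stage of type 2. There are at most $p$ stages of type 2, so at most $2p$ periods are not idle.

Lemma 5.3 applies at the end of each idle period. Two consecutive idle periods would therefore give solutions for two consecutive input sizes, both contained in one database. They would give $\mathit{parity}$ two different values, which is impossible.

There are thus at most $4p+1$ completed periods and at most $4p+2$ releases. Hence
$$\lfloor n/2\rfloor\le5p+2\le10M/n+2.\qquad∎$$

Theorems 5.2, 5.4, and 5.5, together with Section 3, establish the table in Section 1.2.

## 6 Related Work

The language, the deduce-then-choose strategy, and the proposal to analyze its backtrack-free executions with McAllester's [2002] measure are due to Martens et al. [2025]. Their canonical representative program already uses a closed rule to pre-empt pending choices. Rules 4–13 combine that idiom with a deductive test of when to apply it.

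Ordering and parity are standard demonstrations of the expressive power of choice [Giannotti et al. 1991]. Rules 1–3 adapt the sequencing program presented by Greco and Zaniolo [2001, Example 4.1], which also has quadratically many prefix firings. Hu et al. [2021] describe the related construct in Soufflé. Our greedy bounds concern the fragment in Definition 2.1, and we do not claim them for those systems. We know of no published subquadratic backtrack-free program for ordering in finite-choice logic programming, nor of a published superlinear lower bound for these tasks.

Languages with deletion [Ganzinger and McAllester 2002] or linear resources [Simmons and Pfenning 2008] can consume a name as they count it. They have different cost semantics and lie outside our theorems.

Reducing arbitrary operations on names to comparisons follows Yao [1981] and Frederickson and Lynch [1987], who use Ramsey's theorem. Benedikt et al. [1998] prove collapse results of this kind for queries with built-ins. Blass et al. [1999] use supports to show that choiceless polynomial time cannot compute parity. In our setting choices do break symmetry, and the problem is to bound the rate at which they can do so. The shrinking intervals in Appendix A are related to the analysis of distances in datalog on linear orders [Grohe and Schwandtner 2009]. They also echo the weakness of logics with few variables at measuring such orders [Grohe and Schweikardt 2005].

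## 7 Conclusion

Among backtrack-free programs, pre-empting choices improves the worst-case cost of ordering a set from $n^2$ to $n^{5/3}$, given comparison and a list test. No built-in relation improves it further, and exact counting remains quadratic. Martens et al. suggest adding aggregation to their language. Our results show that counting with a linear worst-case guarantee cannot be obtained by translation into backtrack-free programs of the existing language.

The bounds concern the most expensive solution. They say nothing about expected cost when choices are made at random, as they are in Dusa. The lower bounds also use the infinite supply of names, and they make no claim about names of bounded length. Both settings deserve their own analysis. We also leave open whether the logarithmic overhead is necessary when names can only be compared.

## References

- M. Benedikt, G. Dong, L. Libkin, and L. Wong. 1998. Relational expressive power of constraint query languages. *J. ACM* 45(1).
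- A. Blass, Y. Gurevich, and S. Shelah. 1999. Choiceless polynomial time. *Ann. Pure Appl. Logic* 100.
- M. Bojańczyk, B. Klin, and S. Lasota. 2014. Automata theory in nominal sets. *Log. Methods Comput. Sci.* 10(3).
- C. C. Chang and H. J. Keisler. 1990. *Model Theory*, 3rd ed. North-Holland.
- A. Ehrenfeucht and A. Mostowski. 1956. Models of axiomatic theories admitting automorphisms. *Fund. Math.* 43.
- G. N. Frederickson and N. A. Lynch. 1987. Electing a leader in a synchronous ring. *J. ACM* 34(1).
- H. Ganzinger and D. McAllester. 2002. Logical algorithms. *ICLP*.
- F. Giannotti, D. Pedreschi, D. Saccà, and C. Zaniolo. 1991. Non-determinism in deductive databases. *DOOD*.
- S. Greco and C. Zaniolo. 2001. Greedy algorithms in Datalog. *Theory Pract. Log. Program.* 1(4).
- M. Grohe and G. Schwandtner. 2009. The complexity of Datalog on linear orders. *Log. Methods Comput. Sci.* 5(1).
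- M. Grohe and N. Schweikardt. 2005. The succinctness of first-order logic on linear orders. *Log. Methods Comput. Sci.* 1(1).
- X. Hu, J. Karp, D. Zhao, A. Zreika, X. Wu, and B. Scholz. 2021. The choice construct in the Soufflé language. *APLAS*.
- C. Martens, R. J. Simmons, and M. Arntzenius. 2025. Finite-choice logic programming. *Proc. ACM Program. Lang.* 9 (POPL). arXiv:2405.19040.
- D. McAllester. 2002. On the complexity analysis of static analyses. *J. ACM* 49(4).
- R. J. Simmons and F. Pfenning. 2008. Linear logical algorithms. *ICALP*.
- A. C. Yao. 1981. Should tables be sorted? *J. ACM* 28(3).

## A Counting by Deduction Is Cubic

Here we prove Lemma 4.7.

A *shape* is the set of all $S$-copies of an item. Its *width* is the item's number of $S$-names. A shape of width $d$ has one member for each $d$-element subset of $S$. For an interval $I$, let $I[r]$ be $I$ without its $r$ least and $r$ greatest members.

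We grow a collection $\Sigma$ of shapes of width at most two, together with an integer $r$. Let $\beta$ be the number of shapes of width two in $\Sigma$. We maintain $r\le b^2\beta$ and the following invariant:

> (∗) A member of a shape in $\Sigma$ belongs to $\operatorname{cl}(K)$ if its $S$-names lie in $S[r]$, and belongs to $\operatorname{cl}(K')$ if they lie in $S'[r]$.

Initially $\Sigma$ consists of the shapes of the members of $K$, and $r=\beta=0$. The invariant holds by uniformity.

We stop if $\beta$ reaches $B=\lfloor j/(8b^2)\rfloor$. Thus $r\le j/8$ throughout, and both $S[r]$ and $S'[r]$ have at least $m=\lceil j/4\rceil\ge8b^2$ members. If $\beta$ does reach $B$, then (∗) puts at least
$$B\binom m2\ \ge\ \frac{j}{16b^2}\cdot\frac{j^2}{64}\ \ge\ \varepsilon j^3$$
items with two $S$-names in $\operatorname{cl}(K)$. This is the first alternative.

If $\bigcup\Sigma$ is closed, it contains $\operatorname{cl}(K)$. By (∗), each of its shapes has a member in $\operatorname{cl}(K')$. This is the second alternative.

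Otherwise, take an inference with premises in $\bigcup\Sigma$ and conclusion $e$ outside it. We regard an empty prefix as the conclusion of an inference with no premises. Let $Z$ be the set of $S$-names that occur in the inference. Moving $Z$ by any order-preserving injection into $S[r]$ gives an inference whose premises are in $\operatorname{cl}(K)$. Moving it into $S'[r]$ gives one whose premises are in $\operatorname{cl}(K')$. There are three cases.

*Case 1: $e$ mentions all of $Z$.* By (S1) and (S2), this includes every join and every built-in inference. Each copy of $e$ comes from the corresponding copy of the whole inference, so (∗) holds for the shape of $e$ with the same $r$. If its width is at most two, add it to $\Sigma$. Otherwise its width is three or four. Since $m\ge8$, the set $\operatorname{cl}(K)$ then contains at least $\binom m3\ge(j/12)^3\ge\varepsilon j^3$ copies of $e$. This is the first alternative, and we stop.

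*Case 2: $Z$ is nonempty and $e$ has no $S$-name.* This is a force inference, so $|Z|\le2b$. Move $Z$ into $S'[r]$. This fixes $e$ and shows that $e\in\operatorname{cl}(K')\subseteq\operatorname{cl}(K)$. Add the shape of $e$ and keep $r$.

*Case 3: $e$ mentions some but not all of $Z$.* This is again a force inference. By (S3), every premise mentions all $S$-names of $e$. Since premises have width at most two, $e$ has exactly one $S$-name $x$, and some premise has width two. There are at most $b$ members of $Z$ besides $x$.

Let $I$ be $S$ or $S'$. Every placement of $x$ in $I[r+b]$ extends to an order-preserving placement of $Z$ in $I[r]$. We may therefore add the shape of $e$ and increase $r$ by $b$, preserving (∗).

Charge this step to the shape of a premise of width two. That shape, together with a position in the head of its rule, determines the shape of $e$. Each shape of width two is therefore charged at most $b$ times, which preserves $r\le b^2\beta$.

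Every step adds a new shape with a member in the finite set $\operatorname{cl}(K)$. The construction must therefore stop, and it stops only with one of the two alternatives. ∎
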